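# A Short Proof And A Corrected Variance For Expected Pinball Loss Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the main theorem of Narayan et al. (2024), a central limit theorem for an inverse CDF fitted by minimizing the expected pinball loss. The theorem is false as stated: in a one-parameter uniform model it gives variance 1/6, and the true value is 1/12. We correct the variance, make explicit the regularity used in the original argument, and give a short elementary proof. The proof covers nonlinear models in any dimension and any distribution of quantile levels. The original rests on a general M-estimation theorem, and through it on chaining and a separate rate argument. We replace both by one weighted integral, whose mean is bounded using the variance of a binomial count. We also determine exactly when the stated variance is right.

## 1 Introduction

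A quantile estimate is more useful with an error bar. For example, a pharmacy that promises to fill 90% of prescriptions within twenty minutes should know how much that figure would move with a fresh month of data. When the figure is read off a fitted inverse CDF, the usual answer comes from a central limit theorem for the fit.

### 1.1 Formal Definitions

Let $y_1,\dots,y_n$ be IID copies of $Y$, which has density $p$ and CDF $F$. Write $q_\tau=F^{-1}(\tau)$ for $\tau\in(0,1)$. Since $F$ is continuous, $F(q_\tau)=\tau$. The pinball loss (Koenker & Bassett, 1978) is $L_\tau(y,z)=\max(\tau(y-z),(\tau-1)(y-z))$.

Let $\mathcal T\in(0,1)$ be a random level, independent of the data, and let $f(\tau;\theta)$ be a jointly measurable model with $\theta\in\Theta\subseteq\mathbb R^m$. The estimator $\hat\theta^{(n)}$ is a measurable minimizer over $\Theta$ of

$$R_n(\theta)=\frac1n\sum_{i=1}^nE_{\mathcal T}\big[L_{\mathcal T}(y_i,f(\mathcal T;\theta))\big].$$

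The risk is $R=\mathbb E R_n$. Here $E_{\mathcal T}$ averages over the level only, and $\mathbb E$ averages over the data. Only differences of losses will matter. If these expectations diverge, subtract $L_{\mathcal T}(y_i,q_{\mathcal T})$ inside them.

The model is *well specified* at $\theta^*$ if $f(\tau;\theta^*)=q_\tau$ for all $\tau$. We write

$$g_\tau=\nabla_\theta f(\tau;\theta^*),\qquad Q=E_{\mathcal T}\big[p(q_{\mathcal T})\,g_{\mathcal T}g_{\mathcal T}^\top\big].$$

### 1.2 The Claimed Convergence Rate

Theorem 1 of Narayan et al. (2024) concerns a well-specified model with a unique risk minimizer $\theta^*$ and a consistent $\hat\theta^{(n)}$. For each $\tau$, the model is assumed continuous, locally Lipschitz, and twice differentiable at $\theta^*$. The conclusion is that $\sqrt n\,(f(\tau;\hat\theta^{(n)})-q_\tau)$ is asymptotically normal with mean zero and variance

$$g_\tau^\top Q^{-1}VQ^{-1}g_\tau,\qquad V=E_{\mathcal T}\big[\mathcal T(1-\mathcal T)\,g_{\mathcal T}g_{\mathcal T}^\top\big].\tag{1}$$

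Our references to that paper follow its anonymized review version. We have not compared that version with the final journal text.

### 1.3 Is The Claimed Variance Correct?

In general it is not, so the statement cannot be proved as it stands. The original proof arrives at a linear expansion of the estimator, its equation (5), in terms of the score

$$\psi(y)=E_{\mathcal T}\big[(\mathbb 1(y\le q_{\mathcal T})-\mathcal T)\,g_{\mathcal T}\big].$$

It then takes the covariance of $\psi(Y)$ to be $V$. But $V$ is the covariance of the bracketed vector *before* it is averaged over $\mathcal T$. The indicators $\mathbb 1(Y\le q_\tau)$ and $\mathbb 1(Y\le q_{\tau'})$ have covariance $\min(\tau,\tau')-\tau\tau'$. By Fubini's theorem, the covariance of $\psi(Y)$ is therefore

$$W=E_{\mathcal T,\mathcal T'}\big[(\min(\mathcal T,\mathcal T')-\mathcal T\mathcal T')\,g_{\mathcal T}g_{\mathcal T'}^\top\big],\tag{2}$$

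where $\mathcal T'$ is an independent copy of $\mathcal T$. We prove the same linear expansion, and the limit theorem with $W$ in place of $V$.

### 1.4 The Problem Of Uniformity In $\theta$

Expanding $R_n$ at a fixed parameter near $\theta^*$ is easy. The difficulty is that $\hat\theta^{(n)}$ depends on the data, its rate is not known in advance, and $R_n$ need be neither smooth nor convex.

We use the fact that $\theta$ enters the nonsmooth remainder only as the endpoint of a one-dimensional integral. Extending that integral to the whole line, with weight $1/(1+v^2)$, bounds the remainder at all nearby parameters in terms of a single random variable. It then suffices to bound the mean of that variable.

### 1.5 Paper Organization

Section 2 gives the regularity conditions and discusses earlier work. Section 3 states the results and works through two examples, the first of which disproves (1) directly. The complete proof of the main theorem is Appendix A.1.

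## 2 Conditions For A Normal Limit

The original proof uses three conditions that its theorem does not fully spell out. We state them as follows, with $|\cdot|$ the Euclidean norm.

- **(R1)** The point $\theta^*$ is interior to $\Theta$, and $Q$ is positive definite.
- **(R2)** There are $\delta>0$ and a function $K$ with $E_{\mathcal T}K(\mathcal T)<\infty$ such that $|f(\tau;\theta^*+h)-q_\tau|\le K(\tau)|h|$ for $|h|\le\delta$.
- **(R3)** There is a function $c$ with $E_{\mathcal T}[c(\mathcal T)K(\mathcal T)^2]<\infty$ such that, for almost every $\tau$ under the law of $\mathcal T$, we have $F'(q_\tau)=p(q_\tau)$ and $|F(q_\tau+s)-\tau|\le c(\tau)|s|$ for $|s|\le\delta K(\tau)$.

The original argument needs (R1) to invoke its M-estimation theorem and to invert $Q$. Condition (R2) is the Lipschitz hypothesis with a constant that can be averaged over $\tau$, as is done in condition (iii) of that argument. Condition (R3) justifies the differentiation under $E_{\mathcal T}$ in its condition (v). We use (R3) only to derive

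$$R(\theta^*+h)-R(\theta^*)=\tfrac12h^\top Qh+o(|h|^2).\tag{3}$$

So (R3) can be replaced by the original requirement that $R$ have Hessian $Q$ at $\theta^*$.

For instance, (R2) and (R3) hold if the Lipschitz constant is square integrable, $p$ is bounded, and either $\mathcal T$ has a density or $p$ is continuous at the quantiles. Appendix A.3 shows that without interiority, or without some uniformity in $\tau$, the conclusion fails with either $V$ or $W$.

### 2.0.1 Related Work In Averaging Pinball Losses

Tagasovska & Lopez-Paz (2019) trained neural networks with the expected pinball loss. In statistics, the same integrated loss was studied by Frumento & Bottai (2016) for linear models and by Bottai & Cilluffo (2020) for nonlinear ones.

The covariance kernel in (2) is that of the Brownian bridge, and its role here is not new. It appears in the composite quantile regression theorem of Zou & Yuan (2008), who also obtain the constant $1/12$ for evenly spread levels. It also appears in the analysis by Yuen & Stoev (2013) of estimators that minimize the continuous ranked probability score.

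### 2.0.2 Related Work In Proving Asymptotic Normality

There are two standard routes. The first uses empirical process theory. Narayan et al. cite Theorem 5.23 of van der Vaart (1998), whose proof needs bracketing bounds obtained by chaining. It also needs a preliminary $\sqrt n$ rate, obtained by splitting the parameter space into dyadic shells.

The second route uses convexity to turn pointwise convergence into uniform convergence (Pollard, 1991; Hjort & Pollard, 1993; Knight, 1998). This gives the simplest earlier proofs we know, but it does not reach the present theorem. The objective $R_n$ is convex when $f$ is affine in $\theta$, and need not be convex otherwise.

Our proof borrows from both. The integral form of the loss increment is Knight's identity. That a remainder of size $o_P(1+|t|^2)$ suffices is familiar from Pollard (1985), Sherman (1993) and Andrews (1999). The closing comparison with the minimizer of a quadratic is also how van der Vaart's proof ends. Our contribution is the direct proof of the remainder bound, chiefly inequality (8), which we have not seen used for this purpose. It needs no maximal inequality, covering argument, Donsker theorem or convexity lemma.

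## 3 Convergence Rate

### 3.1 The Corrected Theorem

**Theorem 1.** *Let the model be well specified at $\theta^*$, with $\theta\mapsto f(\tau;\theta)$ differentiable at $\theta^*$ for each $\tau$. Assume (R1)–(R3) and $\hat\theta^{(n)}\xrightarrow{P}\theta^*$. Then*

$$\sqrt n\,(\hat\theta^{(n)}-\theta^*)=-Q^{-1}\frac1{\sqrt n}\sum_{i=1}^n\psi(y_i)+o_P(1),\tag{4}$$

*and for every $\tau\in(0,1)$,*

$$\sqrt n\,\big(f(\tau;\hat\theta^{(n)})-f(\tau;\theta^*)\big)\xrightarrow{d}\mathcal N\big(0,\;g_\tau^\top Q^{-1}WQ^{-1}g_\tau\big).\tag{5}$$

The proof is in Appendix A.1. The distribution of $\mathcal T$ may be continuous, discrete or mixed. The model need not be monotone in $\tau$, and one derivative in $\theta$ is enough.

The next result, proved in Appendix A.2, compares the two variances.

**Proposition 1.** *In the setting of Theorem 1, suppose $V$ is finite. The variance in (1) is at least the variance in (5). They are equal if and only if $\mathcal T$ is almost surely constant or $g_\tau=0$.*

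Thus, under (R1)–(R3), Theorem 1 gives the original formula in every case where that formula is true.

### 3.2 Example 1: Uniform Location

This counterexample to (1) does not rely on Theorem 1. Let $Y$ and $\mathcal T$ be $\mathrm{Unif}(0,1)$, and let $f(\tau;\theta)=\theta+\tau$ with $\Theta=\mathbb R$. The model is smooth and well specified at $\theta^*=0$. The risk is convex, with $R'(\theta)=\theta-\theta|\theta|/2$ on $[-1,1]$, so $0$ is its only minimizer. Here $Q=1$ and $V=1/6$.

The derivative of the empirical risk is the continuous nondecreasing function

$$R_n'(\theta)=\frac1n\sum_{i=1}^n\min\{1,\max\{0,\,1+\theta-y_i\}\}-\frac12 .$$

The clipping to $[0,1]$ changes a summand by at most $|\theta|$, and does so with probability at most $|\theta|$. Hence, for fixed $t$ and with $\bar y$ the sample mean,

$$\sqrt n\,R_n'(t/\sqrt n)=t+\sqrt n\,(\tfrac12-\bar y)+o_P(1)\xrightarrow{d}\mathcal N(t,\tfrac1{12}).$$

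The event $\{\sqrt n\,\hat\theta^{(n)}\le t\}$ contains $\{R_n'(t/\sqrt n)>0\}$ and is contained in $\{R_n'(t/\sqrt n)\ge0\}$. Therefore $\sqrt n\,\hat\theta^{(n)}\xrightarrow{d}\mathcal N(0,1/12)$. In particular the estimator is consistent. Every hypothesis of the original theorem holds, yet (1) is twice the true variance.

### 3.3 Example 2: Uniform Location And Scale

Keep $Y$ and $\mathcal T$ uniform, and let $f(\tau;\theta)=\theta_0+\theta_1\tau$. The estimator is consistent because $R_n$ is convex and converges pointwise to a risk with a unique minimizer. We have $\psi(y)=(\tfrac12-y,\ \tfrac16-\tfrac12y^2)^\top$, and

$$Q=\begin{bmatrix}1&\frac12\\ \frac12&\frac13\end{bmatrix},\qquad W=\begin{bmatrix}\frac1{12}&\frac1{24}\\ \frac1{24}&\frac1{45}\end{bmatrix},\qquad Q^{-1}WQ^{-1}=\begin{bmatrix}\frac2{15}&-\frac1{10}\\ -\frac1{10}&\frac15\end{bmatrix}.$$

The variance in (5) is $\frac2{15}-\frac15\tau(1-\tau)$, whereas (1) gives $\frac7{15}-\frac65\tau(1-\tau)$. Narayan et al. simulated this model with $n=1000$. Table 1 shows that their results agree with (5).

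Table 1: Asymptotic variances, compared with the errors in Table 2 of Narayan et al., read as mean squared errors and multiplied by $n$.

| | $\tau=0.1$ | $\tau=0.5$ | $\tau=0.9$ |
|---|---|---|---|
| Reported simulation | $0.109\pm0.005$ | $0.077\pm0.004$ | $0.109\pm0.005$ |
| Corrected variance (5) | $0.115$ | $0.083$ | $0.115$ |
| Stated variance (1) | $0.359$ | $0.167$ | $0.359$ |

The sample quantile has asymptotic variance $\tau(1-\tau)$. The fitted line is therefore more efficient exactly when $\tau(1-\tau)>1/9$, or about $0.13<\tau<0.87$. Formula (1) gives only about $0.3<\tau<0.7$.

## 4 Conclusions And Some Open Questions

Asymptotic normality for the expected pinball loss follows from the binomial variance, elementary integration and the ordinary central limit theorem. Correcting the variance strengthens the qualitative finding of Narayan et al. that fitting many quantiles together can improve the estimate of one.

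Their corollary for separable models with a finite categorical feature applies the theorem within each category, so it takes the same correction. With continuous features, the endpoint of the integral in Knight's identity varies between observations, and inequality (8) no longer applies directly. We leave open whether an equally short proof covers that case.

### Broader Impact Statement

Outside the equality cases of Proposition 1, confidence intervals based on (1) are asymptotically conservative. Using (5) gives shorter intervals from the same data.

## A Appendix

### A.1 Proof of Theorem 1

**Theorem 1 (restated).** *For a well-specified model that is differentiable at $\theta^*$, conditions (R1)–(R3) and consistency imply (4) and (5).*

*Proof.* Let $F_n$ be the empirical CDF and $G_n=\sqrt n\,(F_n-F)$. The number of observations in an interval is binomial, so for all real $a,b$,

$$\mathbb E\,G_n(a)^2\le1,\qquad \mathbb E\,|G_n(b)-G_n(a)|\le|F(b)-F(a)|^{1/2}.\tag{6}$$

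Inside $E_{\mathcal T}$ we abbreviate $q_{\mathcal T},g_{\mathcal T},K(\mathcal T)$ to $q,g,K$. By (R2), $|g|\le K$, so $\psi$ is bounded. It has mean zero and covariance $W$, so the central limit theorem gives

$$S_n:=E_{\mathcal T}[G_n(q)\,g]=\frac1{\sqrt n}\sum_{i=1}^n\psi(y_i)\xrightarrow{d}\mathcal N(0,W).$$

Shrink $\delta$ so that the closed ball of radius $\delta$ about $\theta^*$ lies in $\Theta$. For $|h|\le\delta$, put $t=\sqrt n\,h$ and

$$\Delta=f(\mathcal T;\theta^*+h)-q=g^\top h+|h|\,e(h),\qquad e(0)=0.$$

Then $|\Delta|\le K|h|$ and $|e(h)|\le2K$, and at each level $e(h)\to0$ as $h\to0$.

The function $z\mapsto L_\tau(y,z)$ has slope $\mathbb 1(y\le z)-\tau$. Integrating this slope and averaging over the data gives

$$D_n(t):=n\big[R_n(\theta^*+h)-R_n(\theta^*)\big]=n\,E_{\mathcal T}\int_0^\Delta\big(F_n(q+s)-\mathcal T\big)\,ds=A+B+C,$$

where

$$\begin{aligned}
A&=n\,E_{\mathcal T}\int_0^\Delta\big(F(q+s)-\mathcal T\big)\,ds,\\
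B&=\sqrt n\,E_{\mathcal T}\big[G_n(q)\,\Delta\big],\\
C&=\sqrt n\,E_{\mathcal T}\int_0^\Delta\big(G_n(q+s)-G_n(q)\big)\,ds.
\end{aligned}$$

**The term $A$ is quadratic.** At almost every level, $F'(q)=p(q)$, so the inner integral is $\frac12p(q)(g^\top h)^2+o(|h|^2)$ as $h\to0$. By (R3), both the integral and its leading term lie between $0$ and $\frac12c(\mathcal T)K^2|h|^2$. Dominated convergence gives (3), that is,

$$\big|A-\tfrac12t^\top Qt\big|\le|t|^2\alpha(h),$$

where $\alpha$ is nonrandom, does not depend on $n$, and tends to $0$ as $h\to0$.

**The term $B$ is linear.** By Cauchy–Schwarz and $|e(h)|\le2K$,

$$\big|B-t^\top S_n\big|\le|t|\,E_{\mathcal T}\big|G_n(q)\,e(h)\big|\le|t|\,\underbrace{\big(E_{\mathcal T}[2K\,G_n(q)^2]\big)^{1/2}}_{M_n}\;\underbrace{\big(E_{\mathcal T}|e(h)|\big)^{1/2}}_{\beta(h)}.\tag{7}$$

By (6), $\mathbb EM_n^2\le2E_{\mathcal T}K$, so $M_n=O_P(1)$. By dominated convergence, $\beta(h)\to0$ as $h\to0$.

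**The term $C$ is negligible.** Take absolute values, enlarge the range of integration to $|s|\le K|h|$, and substitute $s=Kv/\sqrt n$. The range becomes $|v|\le|t|$, where $1\le(1+|t|^2)/(1+v^2)$. Therefore

$$|C|\le(1+|t|^2)\,Z_n,\qquad Z_n:=E_{\mathcal T}\left[K\int_{\mathbb R}\frac{\big|G_n(q+Kv/\sqrt n)-G_n(q)\big|}{1+v^2}\,dv\right].\tag{8}$$

The variable $Z_n$ does not depend on $h$. By Tonelli's theorem and (6),

$$\mathbb EZ_n\le E_{\mathcal T}\left[K\int_{\mathbb R}\frac{\big|F(q+Kv/\sqrt n)-F(q)\big|^{1/2}}{1+v^2}\,dv\right]\longrightarrow0,$$

because $F$ is continuous and $K/(1+v^2)$ is an integrable bound. So $Z_n=o_P(1)$.

**Completing the square.** Adding the three bounds shows that, for every sample and every $|h|\le\delta$,

$$\big|D_n(t)-t^\top S_n-\tfrac12t^\top Qt\big|\le(1+|t|^2)\big(\alpha(h)+M_n\beta(h)+Z_n\big).\tag{9}$$

We may therefore substitute a data-dependent $h$. Whenever $h\xrightarrow{P}0$, the last factor is $o_P(1)$.

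Let $\hat t=\sqrt n\,(\hat\theta^{(n)}-\theta^*)$ and $u=-Q^{-1}S_n=O_P(1)$. Both $\hat t/\sqrt n$ and $u/\sqrt n$ tend to $0$ in probability. So with probability tending to one, (9) applies to both, and $D_n(\hat t)\le D_n(u)$ because $\hat\theta^{(n)}$ is a minimizer. Also

$$t^\top S_n+\tfrac12t^\top Qt=\tfrac12(t-u)^\top Q(t-u)-\tfrac12u^\top Qu .$$

With $\lambda>0$ the smallest eigenvalue of $Q$, it follows that

$$\tfrac\lambda2\,|\hat t-u|^2\le o_P(1)\,\big(1+|\hat t|^2+|u|^2\big)\le o_P(1)\,\big(1+|\hat t-u|^2\big).$$

The second step uses $|\hat t|^2\le2|\hat t-u|^2+2|u|^2$ and $u=O_P(1)$. With probability tending to one, the last $o_P(1)$ factor is below $\lambda/4$, and the term in $|\hat t-u|^2$ can be absorbed on the left. Hence $\hat t-u=o_P(1)$, which is (4).

In particular $\hat t\xrightarrow{d}\mathcal N(0,Q^{-1}WQ^{-1})$. For each fixed $\tau$, differentiability at $\theta^*$ gives $\sqrt n\,(f(\tau;\hat\theta^{(n)})-q_\tau)=g_\tau^\top\hat t+o_P(1)$, which proves (5). $\square$

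### A.2 Proof of Proposition 1

*Proof.* Fix the target level $\tau$ and put $a=Q^{-1}g_\tau$. The variable $U=F(Y)$ is uniform, and $\mathbb 1(Y\le q_r)=\mathbb 1(U\le r)$ almost surely for each $r\in(0,1)$. Define $X_r=(a^\top g_r)(\mathbb 1(U\le r)-r)$. With $E$ averaging over independent $U,\mathcal T,\mathcal T'$,

$$a^\top Va-a^\top Wa=E[X_{\mathcal T}^2]-E[X_{\mathcal T}X_{\mathcal T'}]=\tfrac12E\big[(X_{\mathcal T}-X_{\mathcal T'})^2\big]\ge0 .$$

This vanishes if $\mathcal T$ is constant or $a=0$.

Otherwise $a^\top Qa>0$, so $a^\top g_{\mathcal T}\ne0$ with positive probability. As $\mathcal T'$ is independent and not constant, the event $\{a^\top g_{\mathcal T}\ne0,\ \mathcal T'\ne\mathcal T\}$ also has positive probability. On that event, $X_{\mathcal T}-X_{\mathcal T'}$ is a step function of $U$ with a nonzero jump at $\mathcal T$. Its second moment over $U$ is then positive, and the inequality is strict. $\square$

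### A.3 A note on the regularity conditions

**Interiority.** In Example 1, restrict $\Theta$ to $[0,\infty)$. The original hypotheses still hold. But now $\hat\theta^{(n)}\ge0$, so $\sqrt n\,\hat\theta^{(n)}$ cannot have a nondegenerate normal limit.

**Uniformity in $\tau$.** Keep $Y$ and $\mathcal T$ uniform and take $\Theta=[-\frac14,\frac14]$. Set $f(\tau;0)=\tau$, and for $\theta\ne0$ set

$$f(\tau;\theta)=\tau+\theta-d(\tau,\theta),\qquad d(\tau,\theta)=3\theta^{-2}\max(0,\,1-\tau/\theta^2).$$

This model is increasing in $\tau$. For each $\tau$ it is locally Lipschitz in $\theta$ and equals $\tau+\theta$ near $\theta=0$. So $Q=1$, $V=1/6$ and $W=1/12$, as in Example 1.

Let $R_n^0$ be the empirical risk of Example 1. Integrating the slope of the loss gives

$$R_n(\theta)-R_n^0(\theta)=\int_0^{\theta^2}\!\!\int_{\tau+\theta-d(\tau,\theta)}^{\tau+\theta}\big(\tau-F_n(z)\big)\,dz\,d\tau=\tfrac12\theta^2-r_n(\theta),$$

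where $r_n$ is the contribution of $F_n$. Since $F_n$ vanishes on the negative axis, $0\le r_n(\theta)\le\theta^2(\theta^2+|\theta|)\le2|\theta|^3$. Thus $R_n\ge R_n^0$ on $\Theta$, with equality at $0$. Taking expectations shows that $0$ is the unique risk minimizer.

We also get $R_n^0(\hat\theta^{(n)})\le R_n^0(0)$. For each $\varepsilon>0$, the law of large numbers gives $R_n^0(\pm\varepsilon)>R_n^0(0)$ with probability tending to one. Convexity of $R_n^0$ then forces $|\hat\theta^{(n)}|<\varepsilon$. So the estimator is consistent, and all the original hypotheses hold.

Finally, apply (9) to $R_n^0$ and add $n(\frac12\theta^2-r_n(\theta))$. This gives the same expansion for $R_n$, with curvature $2$ in place of $1$. Completing the square yields $\sqrt n\,\hat\theta^{(n)}\xrightarrow{d}\mathcal N(0,1/48)$, which matches neither $V$ nor $W$. Smoothness at each level separately is therefore not enough for either version of the theorem.
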